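# Exact dimension-free stability conditions and near-optimal gains for distributed consensus-based observers under persistent excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the fixed-gain distributed observer of Jacinto, Trindade, Rego and Cunha, in which agents estimate a chain of $M$ integrators and exchange only position estimates. Its known stability conditions are sufficient ones: spatial excitation at every instant, an undirected graph, a large consensus gain and a matrix inequality on the other gains. We allow any fixed strongly connected digraph, and assume only that the observation matrices lie between $0$ and $I$ and that their average over the agents and over a time window $T\ge0$ is at least $\sigma I$. We derive a frequency-domain condition on the gains that is necessary and sufficient for exponential stability with a given rate, uniformly over all such matrices in all space dimensions. For $T=0$ it is a linear matrix inequality. Closed-form gains satisfy the condition for every order and every positive consensus gain. For bearings in three dimensions, with $T>0$ and $\sigma\le1/4$, the best rate that fixed gains can guarantee for this observer is of order $\sigma/(MT)$, and the closed-form gains attain that order. On undirected graphs they also attain the optimal leading constant as $\sigma\to0$.

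## 1 Introduction

A bearing gives the direction of a target but not its range. A single agent can recover the range by moving, provided that the bearing has Persistence of Excitation (PE). Riccati observers exploit this with time-varying gains (Hamel and Samson, 2017), and for integrator chains PE is equivalent to uniform observability (see Berkane, 2026). Related designs for formations appear in Tang et al. (2024) and Bouazza et al. (2026). A team can instead triangulate. Hyeon et al. (2024) expressed this as a spatial excitation condition and used it to estimate a target position in a distributed way.

Jacinto et al. (2026) extended that approach to targets modelled by any number of integrators, with fixed gains and with only position estimates transmitted. Their Theorem 2 gives Uniform Global Exponential Stability (UGES) on an undirected graph under three hypotheses: spatial excitation at every instant, a consensus gain above a threshold, and a Linear Matrix Inequality (LMI) on ratios of the other gains. They leave open the case where the geometry degenerates and relative motion must supply the missing information.

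Several results bear on that case. For a constant state, Lorenz-Meyer et al. (2024) analyse consensus-plus-innovations estimation under cooperative PE, also on time-varying graphs. Chitour et al. (2020) determine the order of the worst decay rate of persistently excited gradient flows in fixed dimension. Chitour and Sigalotti (2010) prove by compactness that an integrator chain with a scalar PE gain admits a stabilizing fixed feedback. Their proof also handles certain matrix gains, and they show that for planar systems the attainable rate is finite under weak excitation. These works do not characterize the admissible gains of a higher-order network observer, or the dependence of its best rate on the order.

This paper makes three contributions, without changing the observer or its messages.

1. The three hypotheses of Jacinto et al. are replaced by an averaged excitation assumption and one condition on the gains, on any fixed strongly connected digraph (Theorem 1). The condition is sufficient in each space dimension $K$, and necessary for a guarantee that is uniform in $K$.
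2. Closed-form gains and an explicit rate are given for every positive consensus gain (Theorem 2). As a result, stabilizing fixed gains exist if and only if the measurements are jointly persistently exciting (Corollary 2), which settles the open case above.
3. For bearings in $\mathbb R^3$, upper bounds on the rate are proved for all fixed gains. On undirected graphs they show that the closed-form gains are asymptotically optimal under weak excitation (Theorem 3).

The sufficiency proof uses integral quadratic constraints (Megretski and Rantzer, 1997) with exponential weights (Lessard et al., 2016). The necessity proof follows a strategy of Kharitenko and Scherer (2022), who showed by duality that the Zames–Falb test for slope-restricted nonlinearities becomes exact when all signal dimensions are allowed. The binomial pattern of the gains comes from the high-gain observer of Gauthier et al. (1992). The new elements are a family of quadratic constraints that captures PE without loss, and the matching rate bounds.

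Section 2 collects background and Section 3 states the problem. Section 4 contains the stability criterion and the gain design. Section 5 treats bearings, Section 6 evaluates the bounds on an example, and Section 7 concludes.

## 2 Notation and theoretical background

The imaginary unit is $\mathrm j$, the conjugate transpose of $X$ is $X^*$, and $\operatorname{He}X=(X+X^*)/2$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_2$ the $L^2$ norm. The Fourier transform of a signal $r$ is $\hat r(\omega)=\int r(t)e^{-\mathrm j\omega t}dt$. We write $\operatorname{sinc}x=\sin(x)/x$, and $\Pi_b=I-bb^\top$ for a unit vector $b$. A matrix $X$ applied to a stack of vectors of $\mathbb R^K$ stands for $X\otimes I_K$, whose norm does not depend on $K$.

### 2.1 Auxiliary results

**Lemma 1 (Kalman–Yakubovich–Popov; Rantzer, 1996).** *Let $A,B,R$ and $Y=Y^\top$ be real matrices. Then $A$ is Hurwitz and $\operatorname{He}[R(\mathrm j\omega I-A)^{-1}B]\prec Y$ for all $\omega\in\mathbb R\cup\{\infty\}$ if and only if some $X\succ0$ satisfies*
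$$\begin{bmatrix}A^\top X+XA&XB+\frac12R^\top\\ B^\top X+\frac12R&-Y\end{bmatrix}\prec0 .$$

**Lemma 2 (Richter's theorem; see Bayer and Teichmann, 2006).** *Let $\nu$ be a finite measure on a set $\mathcal Y$, and let $\phi:\mathcal Y\to\mathbb R^n$ be integrable. Then $\int\phi\,d\nu=\int\phi\,d\nu'$ for some nonnegative combination $\nu'$ of finitely many point masses in $\mathcal Y$.*

### 2.2 Graph theory for directed networks

Consider $N\ge2$ agents, with $a_{il}>0$ if agent $i$ receives from agent $l\ne i$ and $a_{il}=0$ otherwise. The Laplacian is defined by $(Lv)_i=\sum_la_{il}(v_i-v_l)$. If the graph is strongly connected, there is a unique positive vector $\boldsymbol\pi=(\pi_i)$ with $\boldsymbol\pi^\top L=0$ and $\sum_i\pi_i=1$. Set
$$P=\operatorname{diag}(\boldsymbol\pi),\qquad \tilde L=P^{1/2}LP^{-1/2},\qquad w=P^{1/2}\mathbf 1 .$$
Then $\|w\|=1$ and $\tilde Lw=\tilde L^\top w=0$. The matrix $\operatorname{He}(PL)$ is the Laplacian of a connected undirected graph, so $\operatorname{He}\tilde L$ is positive definite on $w^\perp$. Its least eigenvalue on that subspace is denoted by $\lambda$. For an undirected graph, $\pi_i=1/N$ and $\lambda$ is the smallest positive eigenvalue of $L$.

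## 3 System model and problem formulation

The state to be estimated consists of $M\ge1$ vectors $x^{(m)}\in\mathbb R^K$, and agent $i$ measures $y_i$, where
$$\dot x^{(m)}=x^{(m+1)}\quad(0\le m<M),\qquad x^{(M)}:=0,\qquad y_i=\Psi_i(t)x^{(0)} .\tag{1}$$
The matrix $\Psi_i(t)$ is known to agent $i$. If it depends on $x$, it is evaluated along the true trajectory. The observer of Jacinto et al. (2026) is
$$\dot{\hat x}_i^{(m)}=\hat x_i^{(m+1)}+k_{m+1}\Big[y_i-\Psi_i\hat x_i^{(0)}-\alpha\sum_la_{il}\big(\hat x_i^{(0)}-\hat x_l^{(0)}\big)\Big],\tag{2}$$
with estimates $\hat x_i^{(m)}$, $\hat x_i^{(M)}:=0$, gains $k=(k_1,\dots,k_M)^\top\in\mathbb R^M$, and consensus gain $\alpha>0$.

**Assumption 1.** *The graph is fixed and strongly connected.*

**Assumption 2.** *Each $\Psi_i$ is measurable and symmetric, with $0\preceq\Psi_i(t)\preceq I$ for $t\ge0$.*

Any other uniform upper bound reduces to $I$ by rescaling the measurements and gains. Write $\Psi=\operatorname{diag}(\Psi_1,\dots,\Psi_N)$.

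**Definition 1.** For $T\ge0$ and $0<\sigma<1$, the class $\mathcal P_K(T,\sigma)$ consists of all $\Psi$ that satisfy Assumption 2 and
$$\sum_{i=1}^N\pi_i\int_0^1\Psi_i(t+Tu)\,du\succeq\sigma I_K\qquad\text{for all }t\ge0.\tag{3}$$

For $T=0$ and an undirected graph, (3) is spatial excitation. For $T>0$, the matrix $\sum_i\Psi_i(t)$ may be singular at every instant. The problem is to decide which gains guarantee a given convergence rate over this class, and how large that rate can be.

## 4 Distributed observer analysis and design

### 4.1 Error dynamics

Stack the errors $x^{(m)}-\hat x_i^{(m)}$, first over $i$ and then over $m$, in a vector $\xi$. Let $z_i=x^{(0)}-\hat x_i^{(0)}$. Equations (1) and (2) give
$$\dot\xi=A\xi+Br,\qquad z=C\xi,\qquad r_i=(I-\Psi_i(t))z_i,\tag{4}$$
where $J$ is the $M\times M$ upper shift matrix and
$$B=k\otimes I_N,\qquad C=[1\ 0\ \cdots\ 0]\otimes I_N,\qquad A=J\otimes I_N-B(I+\alpha L)C .$$
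Let $q(s)=k_1s^{M-1}+\dots+k_M$. The eigenvalues of $A$ are the roots of $s^M+\phi q(s)$, with $\phi$ ranging over the eigenvalues of $I+\alpha L$. The transfer matrix from $r$ to $z$ is
$$G(s)=C(sI-A)^{-1}B=q(s)\big[s^MI+q(s)(I+\alpha L)\big]^{-1}.\tag{5}$$

### 4.2 An exact stability criterion

A *multiplier* consists of a diagonal $N\times N$ matrix $D\succ0$ and a finite, possibly empty, list of *windows* $\tau\in L^2([0,1];\mathbb R^N)$. For a window, put $\tau_\omega=\int_0^1\tau(u)e^{-\mathrm j\omega Tu}du$. The multiplier defines
$$Z(\omega)=\sum_\tau\tau_\omega\tau_\omega^*,\qquad W=D+(1-\sigma)\sum_\tau\operatorname{diag}\Big(\frac{\|\tau_i\|_2^2}{\pi_i}\Big).\tag{6}$$
Each multiplier turns the excitation condition into a quadratic inequality.

**Lemma 3.** *Let $\Psi\in\mathcal P_K(T,\sigma)$, let $z\in L^2([0,\infty);\mathbb R^{KN})$, and put $r=(I-\Psi)z$. Every multiplier satisfies*
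$$\frac1{2\pi}\int_{\mathbb R}\hat r^*\big(D+Z(\omega)\big)\hat r\,d\omega\le\int_0^\infty r^\top Wz\,dt .$$

**PROOF.** See Appendix A.

The main result shows that these inequalities decide stability.

**Theorem 1.** *Under Assumption 1, fix $k\in\mathbb R^M$, $\alpha>0$, $T\ge0$, $0<\sigma<1$ and $\rho\ge0$. The following statements are equivalent.*

*(i) There are $c,\epsilon>0$ such that, for every $K\ge1$ and every $\Psi\in\mathcal P_K(T,\sigma)$, all solutions of (4) satisfy*
$$\|\xi(t)\|\le c\,e^{-(\rho+\epsilon)(t-t_0)}\|\xi(t_0)\|,\qquad t\ge t_0\ge0 .$$

*(ii) There is $\sigma'\in(0,\sigma)$ such that, for every $K\ge1$ and every smooth $\Psi\in\mathcal P_K(T,\sigma')$, all solutions of (4) satisfy $e^{\rho t}\xi(t)\to0$.*

*(iii) The matrix $A+\rho I$ is Hurwitz, and some multiplier satisfies*
$$\operatorname{He}\big[W\,G(\mathrm j\omega-\rho)\big]\prec D+Z(\omega)\qquad\text{for all }\omega\in\mathbb R.\tag{7}$$

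*If $T=0$, the windows in (iii) may be required to be constant.*

**PROOF.** *(iii) implies (i).* We have $D\succ0$, $Z\succeq0$ and $G(\infty)=0$, so by continuity (7) holds with a uniform margin. Hence there are $\rho'>\rho$ and $\epsilon_0>0$ such that $A+\rho'I$ is Hurwitz and
$$\operatorname{He}[WG(\mathrm j\omega-\rho')]\preceq D+Z(\omega)-\epsilon_0I\qquad\text{for all }\omega .$$
Fix a solution and times $t_1>t_0$. Let $\tilde z=e^{\rho'(t-t_0)}z$ on $[t_0,t_1]$, let $\tilde z=0$ elsewhere, and put $\tilde r=(I-\Psi)\tilde z$. On $[t_0,t_1]$, the signal $\tilde z$ is the response of $G(s-\rho')$ to $\tilde r$ plus the free response $f(t)=Ce^{(A+\rho'I)(t-t_0)}\xi(t_0)$. Since $\tilde r$ vanishes outside that interval, Lemma 3 and Parseval's identity give
$$\epsilon_0\|\tilde r\|_2^2\le\int_{t_0}^{t_1}\tilde r^\top Wf\,dt\le c_1\|\tilde r\|_2\,\|\xi(t_0)\| .$$
By variation of constants and the Cauchy–Schwarz inequality,
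$$e^{\rho'(t_1-t_0)}\|\xi(t_1)\|\le c_2\big(\|\xi(t_0)\|+\|\tilde r\|_2\big)\le c_2(1+c_1/\epsilon_0)\|\xi(t_0)\| .$$
The constants $c_1,c_2$ depend only on $A,B,C,W$ and $\rho'$. This proves (i).

*(i) implies (ii).* Let $\Psi\in\mathcal P_K(T,\sigma')$ and $\theta=(1-\sigma)/(1-\sigma')$. The matrix $I-\theta(I-\Psi)$ belongs to $\mathcal P_K(T,\sigma)$ and differs from $\Psi$ by at most $1-\theta$ in norm. By Gronwall's inequality, the solutions for $\Psi$ decay with rate at least $\rho+\epsilon-c\|B\|(1-\theta)$. This exceeds $\rho$ when $\sigma'$ is close to $\sigma$.

*(ii) implies (iii).* If $T=0$, all windows in this part of the proof are constant. The choice $\Psi\equiv I$ shows that $A+\rho I$ is Hurwitz. Suppose that no multiplier satisfies (7), and let $\sigma'\in(0,\sigma)$ be arbitrary. We construct a counterexample to (ii) in three steps.

*Step 1: a measure on frequencies.* Let $\mathcal X=(\mathbb R\cup\{\infty\})\times\{v\in\mathbb C^N:\|v\|=1\}$, a compact space. Each multiplier defines the function
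$$(\omega,v)\mapsto\operatorname{Re}\,v^*WG(\mathrm j\omega-\rho)v-v^*(D+Z(\omega))v .$$
It is continuous on $\mathcal X$, because $Z$ is constant if $T=0$ and tends to zero at infinity if $T>0$, by the Riemann–Lebesgue lemma. These functions form a convex cone. By hypothesis, this cone does not meet the open convex cone of strictly negative functions. The Hahn–Banach and Riesz theorems therefore give a probability measure $\nu$ on $\mathcal X$ under which each of them has a nonnegative integral.

Put
$$\mu_i(\omega,v)=\operatorname{Re}\big[\bar v_i\,(G(\mathrm j\omega-\rho)v)_i\big],\qquad m_i=\int\mu_i\,d\nu .$$
Use first no window, with $D$ tending to a coordinate projection, and then one window, with $D\to0$. This yields, for all $i$ and all windows $\tau$,
$$\int|v_i|^2d\nu\le m_i,\qquad\int|\tau_\omega^*v|^2d\nu\le(1-\sigma)\sum_i\frac{m_i}{\pi_i}\|\tau_i\|_2^2 .\tag{8}$$
In particular $\sum_im_i\ge1$. Delete the mass of $\nu$ at $\omega=\infty$. The $m_i$ do not change and (8) remains true.

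*Step 2: finitely many frequencies.* Given $\Delta>0$, split the frequency axis into a tail of $\nu$-mass at most $\Delta$ and finitely many intervals of length at most $\Delta$. On each piece, apply Lemma 2 to the map $(\omega,v)\mapsto(vv^*,\mu_1,\dots,\mu_N)$. The resulting finitely supported measure $\nu'$ has the same values of $m_i$ and of $\int|v_i|^2$, and the same mass on each piece.

For $|t|\le T$, the matrix $\Gamma(t)=\int e^{\mathrm j\omega t}vv^*d\nu$ changes by at most $2\Delta(1+T)$ in norm when $\nu$ is replaced by $\nu'$. Its rows and columns with $m_i=0$ vanish for both measures. Moreover,
$$\int|\tau_\omega^*v|^2d\nu=\int_0^1\!\!\int_0^1\tau(u)^\top\Gamma\big(T(u-u')\big)\tau(u')\,du\,du' .$$
This quantity therefore changes by at most $2\Delta(1+T)\sum_{m_i>0}\|\tau_i\|_2^2$. For small $\Delta$, the measure $\nu'$ satisfies (8) with $\sigma'$ in place of $\sigma$. Denote its atoms by $(\omega_l,v^l)$, $l=1,\dots,n$, with the square root of each mass absorbed into $v^l$.

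*Step 3: the observation matrices.* Take $K=2n$ and identify $\mathbb R^K$ with $\mathbb C^n$. Transposes refer to the real structure. Define
$$r_i(t)=\big(v_i^l\,e^{\mathrm j\omega_lt}\big)_{l=1}^n,\qquad z_i(t)=\big((G(\mathrm j\omega_l-\rho)v^l)_i\,e^{\mathrm j\omega_lt}\big)_{l=1}^n .$$
Then $r_i^\top z_i=m_i$ and $\|r_i\|^2\le m_i$ for all $t$. Set $\Psi_i=I-r_ir_i^\top/m_i$ if $m_i>0$, and $\Psi_i=I$ otherwise. These matrices are smooth, satisfy Assumption 2, and give $(I-\Psi_i)z_i=r_i$.

To verify (3), fix $t$ and a unit vector $\beta\in\mathbb R^K$. Choose $\tau_i(u)=\pi_i\beta^\top r_i(t+Tu)/m_i$, with $\tau_i=0$ if $m_i=0$. This window is constant if $T=0$. Put $y=\sum_i\int_0^1\tau_i(u)r_i(t+Tu)\,du$. Direct substitution gives
$$d:=\sum_i\pi_i\int_0^1\beta^\top\big(I-\Psi_i(t+Tu)\big)\beta\,du=\beta^\top y=\sum_i\frac{m_i}{\pi_i}\|\tau_i\|_2^2 .$$
By Step 2,
$$d^2\le\|y\|^2=\sum_l|\tau_{\omega_l}^*v^l|^2\le(1-\sigma')d .$$
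Thus $d\le1-\sigma'$, and $\Psi\in\mathcal P_K(T,\sigma')$.

Finally, let $\xi(t)$ have $l$-th complex component $e^{(\mathrm j\omega_l-\rho)t}\big((\mathrm j\omega_l-\rho)I-A\big)^{-1}Bv^l$. It solves (4), with input $e^{-\rho t}r$ and output $e^{-\rho t}z$. The quantity $e^{\rho t}\|\xi(t)\|$ is constant, and it is nonzero because some $m_i$ is positive. This contradicts (ii). $\square$

Under spatial excitation the criterion is finite-dimensional.

**Corollary 1.** *For $T=0$, statement (i) of Theorem 1 holds if and only if there are real matrices $X\succ0$, $Z\succeq0$ and a diagonal $D\succ0$ such that, with $W=D+(1-\sigma)\operatorname{diag}(Z_{ii}/\pi_i)$,*
$$\begin{bmatrix}A^\top X+XA+2\rho X&XB+\frac12C^\top W\\ B^\top X+\frac12WC&-D-Z\end{bmatrix}\prec0 .\tag{9}$$

**PROOF.** For constant windows, $Z=\sum\tau\tau^\top$ ranges over all positive semidefinite matrices. Apply Lemma 1 to (7). $\square$

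### 4.3 Explicit gains

Let $a=\alpha\lambda$ and $g(\omega)=1-\operatorname{sinc}^2(\omega T/2)$. Define
$$h=\sup_{\omega>0}\,g(\omega)\Big(1+\frac{k_1^2}{\omega^2}\Big),\qquad H=\max\Big\{1+\frac1a,\ h\Big\}.\tag{10}$$
If $T=0$, then $h=0$. In general $g(\omega)\le\min\{1,\omega^2T^2/12\}$, so
$$h\le1+k_1^2T^2/12.\tag{11}$$

**Theorem 2.** *Under Assumption 1, let $M\ge1$, $\alpha>0$, $k_1>0$, $T\ge0$ and $0<\sigma<1$ be arbitrary. Choose*
$$0<\rho<\frac{k_1\sigma}{M(H+\sigma)}\tag{12}$$
*and*
$$k_m=\frac{k_1}{M}\binom Mm(2\rho)^{m-1},\qquad m=1,\dots,M.\tag{13}$$
*Then statement (i) of Theorem 1 holds. If $T=0$, it suffices that $0<\rho<k_1\sigma/(MH)$.*

**PROOF.** Put $\varepsilon=M\rho/k_1$ and $\kappa=1/H\in(0,1)$. In both cases $\varepsilon<\kappa\sigma$. The gains (13) give
$$q(s)=\frac{(s+2\rho)^M-s^M}{2\varepsilon}.$$
An eigenvalue $s$ of $A$ satisfies $\phi(s+2\rho)^M=(\phi-2\varepsilon)s^M$ for some $\phi$ with $\operatorname{Re}\phi\ge1>\varepsilon$. Since $s\ne0$ and $|\phi-2\varepsilon|<|\phi|$, we get $|s+2\rho|<|s|$. Thus $A+\rho I$ is Hurwitz.

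Take $D=(1-\kappa)P$ and the single constant window $\sqrt\kappa\,\boldsymbol\pi$. Then $W=(1-\kappa\sigma)P$ and $Z=\kappa(1-g)\boldsymbol\pi\boldsymbol\pi^\top$. Fix $s=\mathrm j\omega-\rho$. If $q(s)=0$, then $G(s)=0$ and (7) holds. Otherwise put
$$F=\frac{s^M}{q(s)}=\frac{2\varepsilon}{\zeta^M-1},\qquad\zeta=\frac{s+2\rho}{s}.$$
Because $|\zeta|=1$, we have $|\zeta^M-1|\le M|\zeta-1|=2M\rho/|s|$, and
$$\operatorname{Re}F=-\varepsilon,\qquad|F|\ge|\omega|/k_1 .\tag{14}$$
After a congruence with $P^{-1/2}$, inequality (7) reads
$$(1-\kappa\sigma)\operatorname{He}\Big(\big[(1+F)I+\alpha\tilde L\big]^{-1}\Big)\prec(1-\kappa)I+\kappa(1-g)ww^\top .$$
Both sides are block diagonal with respect to $w$ and $w^\perp$.

On $w^\perp$, the matrix in square brackets has Hermitian part at least $(1+a-\varepsilon)I$. Its inverse thus has norm at most $1/(1+a-\varepsilon)$. From $H\ge1+1/a$ we get $(1-\kappa)(1+a)\ge1$. Hence
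$$(1-\kappa)(1+a-\varepsilon)\ge1-\varepsilon>1-\kappa\sigma,$$
which gives the inequality on this block.

Along $w$, we need
$$(1-\kappa\sigma)\operatorname{Re}\frac1{1+F}<1-\kappa g(\omega).\tag{15}$$
If $T=0$, then $g=0$ and the left side is at most $(1-\kappa\sigma)/(1-\varepsilon)<1$. If $T>0$, condition (12) is equivalent to $(1-\kappa\sigma)(1-\varepsilon)<1-2\varepsilon$. By (14),
$$(1-\kappa\sigma)\operatorname{Re}\frac1{1+F}=\frac{(1-\kappa\sigma)(1-\varepsilon)}{1-2\varepsilon+|F|^2}<\frac1{1+|F|^2}\le\frac{k_1^2}{k_1^2+\omega^2}.$$
The last expression is at most $1-\kappa g(\omega)$, because $\kappa h\le1$. This proves (15), and Theorem 1 applies. $\square$

**Corollary 2.** *Under Assumptions 1 and 2, fix $\Psi$, $M$, $\alpha>0$ and $k_1>0$. There exist $k_2,\dots,k_M$ that make (4) UGES if and only if (3) holds for some $T>0$ and $\sigma>0$. With such gains, the error is input-to-state stable with respect to an unknown input $\dot x^{(M-1)}$.*

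**PROOF.** See Appendix B.

## 5 Target state estimation with bearing measurements

### 5.1 Optimal convergence rate

Let $K=3$, let $x^{(0)}$ be the target position, and let agent $i$, located at $p_i$, measure the unit bearing $b_i$ from $p_i$ to the target. As in Jacinto et al. (2026), take $\Psi_i=\Pi_{b_i}$ and $y_i=\Pi_{b_i}p_i=\Pi_{b_i}x^{(0)}$. Theorem 2 and Corollary 2 then apply. The counterexamples in Theorem 1, however, may have a larger dimension and need not be projections. We now show that actual bearings impose nearly the rate of Theorem 2.

We say that the gains *guarantee* the rate $\rho>0$ if every solution of (4) is $O(e^{-\rho t})$ for all smooth bearings with $\Psi\in\mathcal P_3(T,\sigma)$. For a given graph and given $M,\alpha,k_1,T,\sigma$, let $\rho^\star$ be the supremum of the guaranteed rates over all real $k_2,\dots,k_M$.

**Theorem 3.** *Let Assumption 1 hold, with $M\ge1$, $\alpha>0$ and $k_1>0$.*

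*(i) If $T>0$ and $0<\sigma<1/2$, then*
$$\frac{k_1\sigma}{M(H+\sigma)}\le\rho^\star\le\frac{k_1\sigma}{M}\min\Big\{1,\ \frac{12}{(1-2\sigma)^2k_1^2T^2}\Big\}.\tag{16}$$

*(ii) If the graph is undirected and $T\ge0$, then, with all other parameters fixed,*
$$\lim_{\sigma\to0}\frac{\rho^\star}{\sigma}=\frac{k_1}{MH}.$$

**PROOF.** The lower bounds follow from Theorem 2. The upper bounds are established in Appendix C. $\square$

If $\alpha\lambda\ge1$, then by (11) the two sides of (16) differ by a factor of at most $(2+\sigma)/(1-2\sigma)^2$. This factor does not depend on $M$, $k_1$, $T$ or the graph.

The remaining gains can now be optimized. Take $k_1=2\sqrt3/T$ and $\alpha\lambda\ge1$ in the lower bound, and bound the minimum in (16) by the geometric mean. This gives
$$\frac{2\sqrt3}{2+\sigma}\,\frac{\sigma}{MT}\ \le\ \sup_{k_1,\alpha>0}\rho^\star\ \le\ \frac{2\sqrt3}{1-2\sigma}\,\frac{\sigma}{MT}.\tag{17}$$

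### 5.2 Intermittent measurements

An agent that loses its bearing sets $(\Psi_i,y_i)=(0,0)$, which preserves Assumption 2. Theorem 2 therefore covers every measurable pattern of losses for which (3) still holds. When $T>0$, this includes intervals on which no agent sees the target.

### 5.3 Practical examples

*Constant position ($M=1$).* All positive $k_1$ and $\alpha$ give UGES under (3).

*Constant velocity ($M=2$).* Formula (13) gives $k_2=\rho k_1$. Here the gains must depend on the excitation. For any $k_1,k_2>0$, a common bearing that rotates in a plane with angular speed $0<\omega<\sqrt{k_2}$ is persistently exciting, yet it makes the error diverge (Remark 1 in Appendix C).

*Constant acceleration ($M=3$).* Formula (13) gives $k_2=2\rho k_1$ and $k_3=\frac43\rho^2k_1$. No further matrix inequality has to be checked, for this or any higher order.

### 5.4 Comparison under spatial excitation

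Theorem 2 also improves the rate where the earlier result applies. For bearings, Jacinto et al. (2026) require
$$\frac1N\sum_i\Pi_{b_i}\succ(\mu+\gamma)I,\qquad a>\mu+\frac1\gamma-1,$$
with positive design parameters $\mu,\gamma$. Their rate is $k_1\mu$ for $M=1$. For $M\ge2$ it is $\lambda_{\min}(\bar Q)/2$, where their $M\times M$ matrix $\bar Q$ has trace $2k_1\mu$. In both cases the rate is at most $k_1\mu/M$.

Put $\sigma=\mu+\gamma$ and $T=0$. Their condition on $a$ forces $\gamma>1/(1+a)$, so $\mu<\sigma a/(1+a)=\sigma/H$. Thus Theorem 2 certifies a strictly larger rate with the same $k_1$ and $\alpha$.

## 6 Numerical results

The following values are evaluations of the formulas above; no simulation is involved. Consider an undirected path of four agents with unit weights, so that $\lambda=2-\sqrt2$. Take $M=2$ and $k_1=5$. The first row of the table uses the values of $k_1$, $\alpha$ and $\sigma$ from the first example of Jacinto et al. (2026), where $k_2=3.5$ and the certified rate is $0.7$.

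| $T$ | $\sigma$ | $\alpha$ | Rate from Theorem 2 | $k_2$ | Earlier theorem |
|---|---|---|---|---|---|
| 0 | 0.4 | 15.9 | 0.90 | 4.5 | rate 0.7 in that example |
| 0 | 0.4 | 1 | 0.36 | 1.8 | requires $\alpha>2.56$ |
| 1 | 0.4 | 15.9 | 0.28 | 1.4 | not applicable |
| 1 | 0.02 | 15.9 | 0.016 | 0.08 | not applicable |

In the last row, (16) shows that no $k_2$ guarantees a rate above $0.027$. That class contains a common bearing rotating in a plane at unit speed, for which $k_2=3.5$ gives exponential divergence.

## 7 Conclusion

On a fixed strongly connected digraph, and with bounded positive semidefinite observation matrices, the position-exchange observer can be made UGES at any order exactly when the measurements are jointly persistently exciting. The gains that guarantee a prescribed rate uniformly in the space dimension are characterized by one frequency-domain condition, which is an LMI under spatial excitation. For bearings on undirected graphs, the closed-form gains are asymptotically optimal under weak excitation.

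Two questions remain open. Condition (7) has not been shown to be necessary for bearings in $\mathbb R^3$ at a fixed excitation level, and time-varying graphs have not been treated.

## Appendix A. Proof of Lemma 3

Put $R_i=I-\Psi_i$, and extend $R_i$ and $z$ by zero to $t<0$. Then
$$\sum_i\pi_i\int_0^1R_i(t+Tu)\,du\preceq(1-\sigma)I$$
for every real $t$. For $t<0$ this holds because $R_i\succeq0$ and the nonnegative part of $[t,t+T]$ lies in $[0,T]$.

For a window $\tau$, let $y(t)=\sum_i\int_0^1\tau_i(u)r_i(t+Tu)\,du$. For a unit vector $\beta$, the Cauchy–Schwarz inequality for the forms $R_i$ gives
$$(\beta^\top y(t))^2\le\Big(\sum_i\pi_i\int_0^1\beta^\top R_i\beta\,du\Big)\Big(\sum_i\frac1{\pi_i}\int_0^1\tau_i(u)^2\,z_i^\top R_iz_i\,du\Big),$$
where $R_i$ and $z_i$ are evaluated at $t+Tu$. The first factor is at most $1-\sigma$. Maximize over $\beta$ and integrate over $t\in\mathbb R$. Since $\hat y(\omega)=\tau_\omega^*\hat r(\omega)$, Parseval's identity yields
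$$\frac1{2\pi}\int\|\tau_\omega^*\hat r\|^2d\omega\le(1-\sigma)\sum_i\frac{\|\tau_i\|_2^2}{\pi_i}\int r_i^\top z_i\,dt .$$
Also $R_i^2\preceq R_i$, so $\int r^\top Dr\,dt\le\int r^\top Dz\,dt$. Adding this to the inequalities for all the windows proves the lemma. $\square$

## Appendix B. Proof of Corollary 2

Sufficiency is Theorem 2. Input-to-state stability follows from UGES by variation of constants, since the input enters (4) additively.

For necessity, let $U$ be the transition matrix of (4). By UGES there are $c,T>0$ with $\|U(t',t)\|\le c$ for $t'\ge t$ and $\|U(t+T,t)\|\le1/2$. Given a unit vector $\beta$, let $\xi_0$ have all position errors equal to $\beta$ and all other components zero. The right side of (4) at $\xi_0$ is $-B\Psi(\mathbf 1\otimes\beta)$. Hence
$$\xi_0=U(t+T,t)\xi_0+\int_t^{t+T}U(t+T,t')B\Psi(t')(\mathbf 1\otimes\beta)\,dt' .$$
Using $\|\xi_0\|=\sqrt N$, the Cauchy–Schwarz inequality and $\Psi_i^2\preceq\Psi_i$, we obtain
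$$\frac N4\le c^2\|B\|^2\,T\int_t^{t+T}\sum_i\beta^\top\Psi_i\beta\,dt' .$$
All $\pi_i$ are positive, so (3) holds for some $\sigma>0$. $\square$

## Appendix C. Proof of Theorem 3

Any smooth bearings can be realized by placing agent $i$ at $x^{(0)}-d_ib_i$ with $d_i>0$. It therefore suffices to specify the bearings.

### C.1 Conical motions

Let all agents have the same bearing
$$b(t)=\big(\sqrt{1-\eta},\ \sqrt\eta\cos\omega t,\ \sqrt\eta\sin\omega t\big)^\top,\qquad0<\eta\le1,\quad\omega>0.\tag{C.1}$$
Up to a rotation about the first axis, the average of $bb^\top$ over any interval of length $T$ is
$$\begin{bmatrix}1-\eta&\sqrt{\eta(1-\eta)}\operatorname{sinc}\frac{\omega T}2&0\\ \sqrt{\eta(1-\eta)}\operatorname{sinc}\frac{\omega T}2&\frac\eta2(1+\operatorname{sinc}\omega T)&0\\0&0&\frac\eta2(1-\operatorname{sinc}\omega T)\end{bmatrix}.\tag{C.2}$$
Call $(\eta,\omega)$ *admissible* if the largest eigenvalue of (C.2) is at most $1-\sigma$. This is exactly condition (3). Define
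$$p(s)=s^M+q(s),\qquad S(s)=\frac{s^M}{p(s)},\qquad Q(s)=\frac{S(s+\mathrm j\omega)+S(s-\mathrm j\omega)}2,$$
$$\chi(s)=(1-\eta)s^M+\eta\,p(s)Q(s).$$

**Lemma 4.** *Suppose that $p$ does not vanish at $s$ or $s\pm\mathrm j\omega$, and that $\chi(s)=0$. Then (4), with the bearings (C.1), has a complex solution with $\|\xi(t)\|\ge e^{t\operatorname{Re}s}$.*

**PROOF.** Since $L\mathbf 1=0$, we may take all agents' errors equal. Then $G$ acts as the scalar $q/p=1-S$, and the feedback is $r_i=bb^\top z_i$. Write
$$b=b_0+b_+e^{\mathrm j\omega t}+b_-e^{-\mathrm j\omega t},\qquad b_0=(\sqrt{1-\eta},0,0)^\top,\qquad b_\pm=\tfrac{\sqrt\eta}2(0,1,\mp\mathrm j)^\top .$$
Then $b^\top b_0=1-\eta$ and $b^\top b_\pm e^{\pm\mathrm j\omega t}=\eta/2$. The input $r_i=e^{st}b(t)$ is a sum of three exponentials. The corresponding particular solution of the linear part satisfies
$$b^\top z_i=e^{st}\big[1-(1-\eta)S(s)-\eta Q(s)\big]=e^{st}.$$
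Thus the feedback relation holds, and $\|z_i\|\ge|e^{st}|$. $\square$

**Remark 1.** For $\eta=1$ and real $s$, we have $\chi(s)=p(s)\operatorname{Re}S(s+\mathrm j\omega)$. Let $M=2$, $k_1,k_2>0$ and $0<\omega^2<k_2$. Then $p$ is Hurwitz, and $\operatorname{Re}S(\mathrm j\omega)=-\omega^2(k_2-\omega^2)/|p(\mathrm j\omega)|^2<0$. Since $S(\infty)=1$, the function $\chi$ has a positive zero. This proves the divergence stated in Section 5.3.

### C.2 Proof of the upper bound in (i)

Suppose that the gains guarantee the rate $\rho>0$, and put
$$\omega_0=\frac{\sqrt{12\sigma(1-\sigma)}}{(1-2\sigma)T}.$$
We use the inequality $\operatorname{sinc}^2x\le1/(1+x^2/3)$. It follows from the Laurent series of $1/\sin^2x$ for $|x|<\pi$, and from $\sin^2x\le1$ otherwise. For $\omega\ge\omega_0$ it gives $|\operatorname{sinc}\omega T|\le1-2\sigma$, so $(1,\omega)$ is admissible.

For these planar motions, equal errors directed along the first axis have $r=0$ and characteristic polynomial $p$. Hence $p$ has no root with $\operatorname{Re}s>-\rho$. Applying Lemma 4 and taking real and imaginary parts, we conclude that
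$$\chi(s)\ne0\quad\text{for }\operatorname{Re}s>-\rho\text{ and every admissible }(\eta,\omega).\tag{C.3}$$

*Fast cones.* For $\eta=\sigma$ and $\omega=2\pi n/T$ with integer $n\ge1$, the matrix (C.2) is $\operatorname{diag}(1-\sigma,\sigma/2,\sigma/2)$, so the pair is admissible. As $n\to\infty$, the function $\chi$ tends to $s^M+\sigma q(s)$, uniformly on compact sets. By (C.3) and Hurwitz's theorem, all $M$ roots of this polynomial have real part at most $-\rho$. Their sum is $-\sigma k_1$, so
$$M\rho\le\sigma k_1.\tag{C.4}$$

*Planar rotations.* Fix $0<\varrho<\rho$ and factor $p(s-\varrho)=\prod_{l=1}^M(s+s_l)$. Then $\operatorname{Re}s_l>0$ and $\sum_ls_l=k_1-M\varrho$. For $\omega>0$, define
$$\psi_0=\arctan(\varrho/\omega),\qquad\psi_l=\tfrac\pi2-\arg(\mathrm j\omega+s_l)\in(0,\pi).$$
The sum $M\psi_0+\sum_{l\ge1}\psi_l$ is a continuous argument of $S(\mathrm j\omega-\varrho)$, and it tends to zero as $\omega\to\infty$. By (C.3) with $\eta=1$ and $s=-\varrho$, the real part of $S(\mathrm j\omega-\varrho)$ does not vanish for $\omega\ge\omega_0$. At $\omega=\omega_0$ we therefore have
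$$M\psi_0+\sum_{l\ge1}\psi_l<\frac\pi2.\tag{C.5}$$
In particular $\omega_0+\operatorname{Im}s_l>0$. The nonreal $s_l$ come in conjugate pairs, so
$$|\operatorname{Im}s_l|<\omega_0,\qquad\tan\psi_l=\frac{\operatorname{Re}s_l}{\omega_0+\operatorname{Im}s_l}.\tag{C.6}$$
Summing over conjugate pairs and using the convexity of $1/x$ gives $\sum_{l\ge1}\tan\psi_l\ge(k_1-M\varrho)/\omega_0$.

The tangent is superadditive on $[0,\pi/2)$. Also, two positive angles with sum below $\pi/2$ have tangents with product below one. Thus (C.5) gives
$$1>\tan(M\psi_0)\tan\Big(\sum_{l\ge1}\psi_l\Big)\ge\frac{M\varrho\,(k_1-M\varrho)}{\omega_0^2}.$$
Let $\varrho\to\rho$ and use (C.4). The result is
$$M\rho\le\frac{\omega_0^2}{(1-\sigma)k_1}=\frac{12\sigma}{(1-2\sigma)^2k_1T^2}.$$
Together with (C.4), this proves (i).

### C.3 Proof of the upper bound in (ii)

Let $\sigma\to0$ along a sequence. For each $\sigma$, take any gains $k_2,\dots,k_M$ and any rate $\rho>0$ that they guarantee. We show that $\limsup M\rho/\sigma\le k_1/H$, treating the two terms of $H$ in turn.

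*Static formations.* Choose $v$ with $Lv=\lambda v$ and $\|v\|^2=N$, so that $\sum_iv_i=0$. For $\sigma\le1/(N+1)$, put $\theta^2=\sigma/(1-N\sigma)\le1$, and let $b_i$ be the unit vector along $(1,\theta v_i,0)^\top$. On the first two coordinates, $\Pi_{b_i}=n_in_i^\top/(1+\theta^2v_i^2)$ with $n_i=(-\theta v_i,1)^\top$. Hence
$$\frac1N\sum_i\Pi_{b_i}\succeq\frac{\operatorname{diag}(\theta^2,1,1)}{1+N\theta^2}\succeq\sigma I,$$
and (3) holds for every $T\ge0$.

The vector with blocks $z_i=(1,\theta v_i/(1+a),0)^\top$ has $\|z\|^2\ge N$ and
$$z^\top(\Psi+\alpha L)z\le N\theta^2\frac{a^2+a}{(1+a)^2}=\frac{N\theta^2}{1+1/a}.$$
So the constant symmetric matrix $\Psi+\alpha L$ has an eigenvalue $\phi\le\theta^2/(1+1/a)$. The $M$ roots of $s^M+\phi q(s)$ are modes of (4), and their sum is $-\phi k_1$. Therefore $M\rho\le\phi k_1$, and
$$\limsup\frac{M\rho}\sigma\le\frac{k_1}{1+1/a}.\tag{C.7}$$
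This completes the proof for $T=0$.

*Narrow cones.* Let $T>0$. We first find the limit of $p$. Take $\varrho=\rho/2$ in Section C.2. Both $\omega_0$ and $\varrho$ tend to zero, the latter by (C.4). By (C.5) and (C.6),
$$\operatorname{Re}s_l\,\operatorname{Re}s_{l'}<4\omega_0^2\qquad(l\ne l').$$
One of the $s_l$ has real part at least $k_1/(2M)$. The real parts of the others thus tend to zero, and so do all imaginary parts, by (C.6). Since $\sum_ls_l\to k_1$, the coefficients of $p$ converge to those of $s^{M-1}(s+k_1)$.

Fix $\omega>0$ and $0<g'<g(\omega)$. The largest eigenvalue of (C.2) is $1-g(\omega)\eta+O(\eta^2)$. Hence $(\eta,\omega)$ with $\eta=\sigma/g'$ is admissible for small $\sigma$.

On the disc $|s|\le\omega/2$, the points $s\pm\mathrm j\omega$ stay at distance at least $\omega/2$ from the real axis. For small $\sigma$, the function $Q$ is therefore analytic on the disc. It converges uniformly to the function $Q_0$ obtained from $S(s)=s/(s+k_1)$, and $Q_0(0)=\omega^2/(\omega^2+k_1^2)$. On the boundary circle,
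$$\chi(s)=(1-\eta)s^M\big(1+\eta\varphi(s)\big),\qquad\varphi(s)=\frac{p(s)Q(s)}{(1-\eta)s^M}\to\Big(1+\frac{k_1}s\Big)Q_0(s)$$
uniformly. By Rouché's theorem, $\chi$ has exactly $M$ zeros in the disc for small $\sigma$. By the argument principle and an integration by parts, their sum is
$$\frac1{2\pi\mathrm j}\oint s\frac{\chi'}{\chi}\,ds=-\frac1{2\pi\mathrm j}\oint\log(1+\eta\varphi)\,ds=-\eta\big(k_1Q_0(0)+o(1)\big).$$
Each zero has real part at most $-\rho$, by (C.3). Hence
$$\limsup\frac{M\rho}\sigma\le\frac{k_1}{g'\,(1+k_1^2/\omega^2)}.$$
Let $g'\to g(\omega)$ and take the infimum over $\omega>0$. The right side becomes $k_1/h$. Together with (C.7), this proves (ii). $\square$
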